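# Exact separation of generalized Chvátal-Gomory cuts for nonnegative integer variables is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Chvátal-Gomory cut can be strengthened by lowering its right-hand side until it meets an integer point that obeys the bounds on the variables. Dash, Günlük, and Lee proved that these cuts give rational polyhedra a polyhedral closure, and asked whether they can be separated effectively. We prove that for nonnegative integer variables, exact separation is NEXP-complete, even for packing polytopes. In particular, it is not in NP. We also construct packing polytopes whose closures have facets of exponential encoding length, and we prove an exponential upper bound on this length. For 0-1 variables, exact separation is $\Sigma_2^p$-complete, already with two knapsack constraints.

## 1 Introduction

Chvátal-Gomory cuts [3, 11], or *CG cuts*, are among the best understood cutting planes in integer programming. If $\alpha x\le\beta$ is valid for a rational polyhedron $P\subseteq\mathbb R^n$ and $\alpha\in\mathbb Z^n$, the associated CG cut is $\alpha x\le\lfloor\beta\rfloor$. The points satisfying all CG cuts form the *Chvátal closure*. Schrijver [16] proved that it is a rational polyhedron. Like the integer hull, it is described by inequalities of polynomial encoding length [17]. Eisenbrand [9] proved that deciding whether a given point violates a CG cut is NP-complete.

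The rounding step makes no use of bounds on the variables. Suppose that all feasible points lie in a known set $S\subseteq\mathbb Z^n$, and that $\emptyset\ne P\subseteq\operatorname{conv}(S)$. Then $\alpha x\le\beta$ yields the *$S$-CG cut*

$$\alpha x\le\lfloor\beta\rfloor_{S,\alpha}:=\max\{\alpha z: z\in S,\ \alpha z\le\beta\}.$$

The *$S$-CG closure* $P_S$ consists of the points of $P$ that satisfy all such cuts. Dunkel and Schulz [7] introduced it for $S=\{0,1\}^n$ and proved that it is a rational polytope. Pokutta [15] considered general $S$. Dash, Günlük, and Lee proved polyhedrality for arbitrary variable bounds [5], where the main difficulty is the case $S=\mathbb Z^n_+$, and later for the integer points of any rational polyhedron [6].

These theorems leave open what it costs to use the stronger cuts. Their proofs bound the intercepts of nonredundant cuts by doubly exponential constants, with no indication of whether such numbers are needed. The last section of [5] notes that separation is NP-hard and asks for effective separation methods for different choices of $S$.

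In this paper, we determine the complexity of the exact *separation problem*: given $P$ by rational inequalities and a rational point $x^*\in P$, decide whether $x^*\notin P_S$. The dimension is part of the input, numbers are written in binary, and *size* means encoding length. A *packing polytope* is a bounded set $\{x\in\mathbb R^n_+:Ax\le b\}$ with $A$ and $b$ nonnegative. Our main result is the following.

**Theorem 1.1.** *For $S=\mathbb Z^n_+$ and rational polyhedra $P\subseteq\mathbb R^n_+$, the separation problem is NEXP-complete. It remains so when $P$ is a packing polytope.*

By the nondeterministic time hierarchy theorem [4], the problem is therefore not in NP, and it has no polynomial-time algorithm. This conclusion needs no complexity assumption. By comparison, integer programming itself is in NP.

Our second result shows that doubly exponential numbers are both sufficient and necessary.

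**Theorem 1.2.**

1. *Let $S=R\cap\mathbb Z^n$, where $R$ and $\emptyset\neq P\subseteq\operatorname{conv}(S)$ are rational polyhedra defined by inequalities of size at most $L\ge n$. Then $P_S$ is defined by finitely many inequalities, each of size at most $(n+2)^{n+1}\operatorname{poly}(L)$.*
2. *For every sufficiently large $d$, there is a packing polytope $P$ with $n=O(d)$ variables, $O(d)$ constraints, and integer entries of $O(d)$ bits, such that for $S=\mathbb Z^n_+$, every description of $P_S$ by inequalities with integer coefficients has a right-hand side of at least $2^{2^d}$.*

Thus $P_S$ can have facets of exponential size, although it lies between the integer hull and the Chvátal closure. One-sided bounds are responsible for this behavior.

**Theorem 1.3.** *If $S$ is given by bounds under which each variable is either free or bounded on both sides, and $P\subseteq\operatorname{conv}(S)$, then the separation problem is in $\Sigma_2^p$. It is $\Sigma_2^p$-complete for $S=\{0,1\}^n$, even when $P$ is the intersection of $[0,1]^n$ with two knapsack constraints.*

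The upper bounds are a quantitative version of the method of [5, 6]. The idea of subtracting a Dirichlet approximation from the multipliers comes from those papers, and the use of polyhedral sets of cuts comes from [5, 7]. Repeated squaring and the storage of a long witness in a single integer are familiar from lower bounds for Presburger arithmetic and its extensions [1, 10, 12]. There, the logical language is available to express the computation. Here we have only the coefficients of one inequality, and the main work is to force every violated cut to carry out the squaring.

Section 2 restates separation in terms of empty slabs. Section 3 proves the upper bounds, and Section 4 treats 0-1 variables. Section 5 proves the lower bounds for $\mathbb Z^n_+$. We conclude in Section 6.

## 2 Preliminaries

We represent $\alpha x\le\beta$ by the affine function $\varphi(x)=\beta-\alpha x$, and write $\bar\varphi(r)=-\alpha r$ for its linear part. We say that $\varphi$ *separates* $x^*\in P$ if $\varphi\ge0$ on $P$ and

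$$\text{no } z\in S \text{ satisfies } 0\le\varphi(z)\le\varphi(x^*). \tag{1}$$

For integral $\alpha$, condition (1) says exactly that $\alpha x^*>\lfloor\beta\rfloor_{S,\alpha}$. It is invariant under positive scaling. It is also preserved when $\beta$ is lowered to the rational number $\max\{\alpha x:x\in P\}$. This gives the following.

**Remark 2.1.** *A point $x^*\in P$ lies outside $P_S$ if and only if a rational affine function separates it.*

All sets $S$ in this paper have the form

$$S=\Big\{y+\sum_{r\in G}n_rr:\ y\in Y,\ n_r\in\mathbb Z_+\Big\},\qquad Y,G\subseteq\mathbb Z^n\text{ finite}. \tag{2}$$

For $S=R\cap\mathbb Z^n$, each vector in $Y\cup G$ can be chosen of size polynomial in $n$ and the largest size of an inequality defining $R$ [17, Section 17.1]. For the sets in Theorem 1.3, we can take $G=\{\pm e^j:x_j\text{ is free}\}$, where $e^j$ is the $j$th unit vector.

We also use the following standard fact [17, Theorem 10.2]. A polyhedron in $\mathbb R^n$ defined by inequalities of size at most $L$ is generated by points and rays of size $O(n^2L)$, and conversely.

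## 3 Upper bounds on the size of cuts

Let $S$ be as in (2), and let $\emptyset\ne P\subseteq\operatorname{conv}(S)$. Let $L\ge n$ bound the size of each inequality defining $P$ and each vector in $Y\cup G$.

Let $\mathcal C$ be the cone of affine functions that are nonnegative on $P$. For $s\in\{1,-1\}$, let

$$\mathcal C_s=\{\varphi\in\mathcal C:\ s\bar\varphi(r)\le0\text{ for all }r\in G\}.$$

Each of these three cones is generated by integral functions of size $\operatorname{poly}(L)$. Choose a positive integer $B\le2^{\operatorname{poly}(L)}$ that bounds $|\psi(y)|$ and $|\bar\psi(r)|$ for all these generators $\psi$ and all $y\in Y$, $r\in G$. Put

$$m=n+1,\qquad C=10mB,\qquad K=C^{(m+1)^m}.$$

**Theorem 3.1** (Dirichlet; see [17, Chapter 6]). *For reals $a_1,\dots,a_k$ and $0<\varepsilon<1$, there are integers $p_1,\dots,p_k,q$ with $1\le q\le\varepsilon^{-k}$ and $|qa_i-p_i|<\varepsilon$ for all $i$.*

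**Lemma 3.2.** *If a rational function in $\mathcal C_s$ separates $x^*\in P$, then so does an integral $\varphi\in\mathcal C_s$ such that*

$$\varphi(x^*)<|\bar\varphi(r)|\quad\text{and}\quad|\varphi(y)|\le(K-1)|\bar\varphi(r)|$$

*for all $y\in Y$ and all $r\in G$ with $\bar\varphi(r)\ne0$.*

**Proof.** By Carathéodory's theorem and scaling, some $\varphi=\sum_{i=1}^m\lambda_i\psi_i$ separates $x^*$, where the $\psi_i$ are generators of $\mathcal C_s$ and $\lambda\in\mathbb Z^m_+$. Choose $\lambda$ with minimum sum, and assume $\lambda_1\ge\dots\ge\lambda_m$.

We may assume that $\bar\varphi$ does not vanish on all of $G$. Let $\Delta=-s\bar\varphi(r^0)$ be the smallest nonzero value of $|\bar\varphi|$ on $G$. As $x^*\in\operatorname{conv}(S)$, some $z\in S$ has $s\varphi(z)\ge s\varphi(x^*)$. The values $\varphi(z+jr^0)=\varphi(z)-sj\Delta$, $j\in\mathbb Z_+$, all avoid $[0,\varphi(x^*)]$. Hence $\varphi(x^*)<\Delta$.

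Let $\hat\lambda_i=\max\{\lambda_i,\Delta\}$ for $i\le m$, and let $\hat\lambda_{m+1}=\Delta$.

**Claim.** *$\hat\lambda_\ell\le(C\hat\lambda_1/\hat\lambda_\ell)^m\,\hat\lambda_{\ell+1}$ for $\ell=1,\dots,m$.*

*Proof of Claim.* Suppose that this fails for $\ell$. Then $\hat\lambda_\ell=\lambda_\ell$ and $\hat\lambda_1=\lambda_1$. Put $\rho=\lambda_1/\lambda_\ell$ and $\varepsilon=1/(C\rho)$. Apply Theorem 3.1 to the numbers $\lambda_i/\lambda_\ell$ with $i<\ell$, and set $p_\ell=q$ (with $q=1$ if $\ell=1$). For $\tau=\lambda_\ell/q$ and $i\le\ell$, we obtain

$$\lambda_i=\tau(p_i+\varepsilon_i),\qquad|\varepsilon_i|<\varepsilon,\qquad q\le p_i\le2\rho q,\qquad\tau\ge C\hat\lambda_{\ell+1}.$$

Let $\psi=\sum_{i\le\ell}p_i\psi_i$ and $\varphi'=\varphi-\Delta\psi$. The multipliers of $\varphi'$ are nonnegative integers with a smaller sum. By minimality, some $z\in S$ satisfies

$$0\le\varphi'(z)\le\varphi'(x^*)\le\varphi(x^*)<\Delta. \tag{3}$$

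If $s\psi(z)\ge0$, then $z+s\psi(z)r^0$ is a point of $S$ at which $\varphi$ equals $\varphi'(z)$, contradicting (1). So $j:=-s\psi(z)\ge1$.

We have $s\psi_i(z)\le B$ for every $i$, and thus $|\psi_i(z)|\le2B-s\psi_i(z)$. Therefore

$$\sum_{i\le\ell}|\psi_i(z)|\le\frac1q\sum_{i\le\ell}p_i\big(2B-s\psi_i(z)\big)\le4mB\rho+j\le\frac j{2\varepsilon}.$$

It follows that

$$s\varphi'(z)\le-(\tau-\Delta)j+\frac{\tau j}2+mB\hat\lambda_{\ell+1}\le-(4mB-1)\hat\lambda_{\ell+1}<-\Delta,$$

which contradicts (3). $\square$

The numbers $t_\ell=C\hat\lambda_1/\hat\lambda_\ell$ satisfy $t_1=C$ and $t_{\ell+1}\le t_\ell^{m+1}$. Hence $C\lambda_1/\Delta\le K$, and $|\varphi(y)|\le mB\lambda_1\le K\Delta/10$ for all $y\in Y$. $\square$

**Theorem 3.3.** *The set $P_S$ is defined by finitely many inequalities of size at most $(n+2)^{n+1}\operatorname{poly}(L)$. Every rational $x^*\in P\setminus P_S$ of size at most $L$ is separated by a function within the same size bound. If $G=-G$, the factor $(n+2)^{n+1}$ can be omitted.*

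**Proof.** We define finitely many homogeneous linear systems in $(\varphi,\delta)$. Each contains the constraints $\varphi\in\mathcal C$ and $\delta\ge0$, and each implies

$$\varphi(S)\cap[0,\delta)=\emptyset. \tag{4}$$

A system of the first kind has an extra variable $g$. It is specified by integers $k_r,k'_y\in[-mB,mB]$, and requires

$$\bar\varphi(r)=k_rg\quad(r\in G),\qquad k'_yg+\delta\le\varphi(y)<(k'_y+1)g\quad(y\in Y).$$

Then $g>0$ and $\varphi(S)\subseteq\varphi(Y)+g\mathbb Z$, which gives (4).

For the second kind, let $S_K$ be the set of points in (2) with $\sum_rn_r\le K$. Choose $s\in\{1,-1\}$, $G'\subseteq G$ and $T\subseteq S_K$. We insist that the points $y+Kr$ with $y\in Y$, $r\in G'$ all lie in $T$ if $s=1$, and all lie outside $T$ if $s=-1$. The system requires

$$\varphi\in\mathcal C_s,\qquad\bar\varphi=0\text{ on }G\setminus G',\qquad\varphi<0\text{ on }T,\qquad\varphi\ge\delta\text{ on }S_K\setminus T.$$

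To check (4), it suffices to consider $z=y+\sum_{r\in G'}n_rr$ with $\sum_rn_r>K$. For such points, $s\varphi(z)\le\max_{r\in G'}s\varphi(y+Kr)$. So $\varphi(z)<0$ if $s=1$, and $\varphi(z)\ge\delta$ if $s=-1$.

We next show that for every $x^*\in P\setminus P_S$, one of the systems has a solution with $\varphi(x^*)<\delta$. Let $\varphi$ be a rational function separating $x^*$. If $\varphi\in\mathcal C_s$ for some $s$, replace it by the function of Lemma 3.2 and take $\delta=\lfloor\varphi(x^*)\rfloor+1$. This solves a system of the second kind.

Otherwise $\bar\varphi$ takes both signs on $G$. Scale $\varphi$ to be a nonnegative integer combination of $m$ generators of $\mathcal C$, and let $g=\gcd\bar\varphi(G)$. Then $\varphi(S)=\varphi(Y)+g\mathbb Z$. Reducing the multipliers modulo $g$ preserves all values on $\mathbb Z^n$ modulo $g$, and does not increase $\varphi(x^*)$. The reduced function, with $\delta$ chosen as before, solves a system of the first kind.

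By (4) and Remark 2.1, the inequality $\varphi(x)\ge\delta$ is valid for $P_S$ for every rational solution of every system. By continuity, it is valid for every point in the closure of a nonempty solution set. These closures are the polyhedral cones obtained by weakening the strict inequalities. Their generators, together with the inequalities of $P$, therefore define $P_S$.

Each constraint of each system has size at most $\operatorname{poly}(L)\log K$, and $\log K=(n+2)^{n+1}\log C$. This proves the first bound. The second follows by adding the constraint $\varphi(x^*)<\delta$ and using homogeneity to give each strict inequality slack at least one. If $G=-G$, every function in $\mathcal C_s$ has $\bar\varphi=0$ on $G$, so we may take $G'=\emptyset$ and replace $S_K$ by $Y$. $\square$

This proves part 1 of Theorem 1.2, and it has the following consequence.

**Corollary 3.4.** *The separation problem is in NEXP when $S=R\cap\mathbb Z^n$ for a given rational polyhedron $R$. It is in $\Sigma_2^p$ for the sets $S$ of Theorem 1.3.*

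**Proof.** Guess the function $\varphi$ of Theorem 3.3, and check $\varphi\ge0$ on $P$ by linear programming. Condition (1) states that an integer program in $n$ variables is infeasible. Kannan's algorithm [13] decides this in time $n^{O(n)}$ times a polynomial in the size of that program. In the second case, $\varphi$ has polynomial size and (1) is a coNP condition. $\square$

## 4 Separation when $S=\{0,1\}^n$

The following problem is $\Sigma_2^p$-complete [8] (see also [2]). Given positive integers $q_1,\dots,q_k$ and $R_1\le R_2$, is some integer in $[R_1,R_2]$ not the sum of a subset of the $q_j$?

Our reduction introduces a device that will be used again in Section 5. We place $x^*$ close to an average of integer points of $P$, which severely restricts the functions that can separate it.

**Proof of Theorem 1.3.** By Corollary 3.4, only hardness remains. Put

$$n=k+11,\qquad\nu=\frac1{10n},\qquad Q=15\sum_jq_j,\qquad H=10(Q+15R_2+20).$$

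For $t\in[15R_1-5,\,15R_2]$, let $\tau_0=t+1$ and $\tau_1=t+8$. Define $\varphi_t(x)=13H+10-\nu-\alpha(t)x$, where $\alpha(t)$ has the following entries, with $1\le j\le k$ and $i\in\{0,1\}$.

| index | $0$ | $j$ | $v$ | $v'$ | $h_i$ | $h_i'$ | $s_i$ | $s_i'$ |
|---|---|---|---|---|---|---|---|---|
| entry | $10$ | $15q_j$ | $13H-Q$ | $13H$ | $(5+i)H$ | $(8-i)H$ | $(5+i)H-\tau_i$ | $(8-i)H+\tau_i$ |

Let $P$ consist of the points of $[0,1]^n$ that satisfy $\varphi_t\ge0$ for the two extreme values of $t$. Let $Z$ be the set of incidence vectors of the six sets

$$\{v,1,\dots,k\},\qquad\{v'\},\qquad\{h_i,h_i'\},\qquad\{s_i,s_i'\}.$$

Let $x^0$ be their average, and let $x^*=x^0+e^0/20$. Then $\varphi_t=10-\nu$ on $Z$ and $\varphi_t(x^*)=9.5-\nu$. So $Z\subseteq P$ and $x^*\in P$.

Suppose that $X\in[R_1,R_2]$ is an integer that is not a subset sum. We show that $\varphi_t$ separates $x^*$ for $t=15X-5$. Let $z\in\{0,1\}^n$ and $\sigma=\sum_{j=1}^kq_jz_j$. Unless the multiples of $H$ selected by $z$ add up to $13H$, we have $|\varphi_t(z)|>H/2$. The remaining cases are as follows.

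- If $z$ selects $v$, $v'$, $\{h_i,h_i'\}$ or $\{s_i,s_i'\}$, then $\varphi_t(z)$ is negative or at least $10-\nu$.
- If $z$ selects $\{h_i,s_i'\}$, then $\varphi_t(z)<0$, because $\tau_i\ge11$.
- If $z$ selects $\{s_i,h_i'\}$, then $\varphi_t(z)+\nu\in15(X-\sigma)+\{-4,3,6,13\}$. As $\sigma\ne X$, the value $\varphi_t(z)$ is negative or at least $11-\nu$.

So (1) holds.

Conversely, suppose that $\varphi$ separates $x^*$. By Farkas' lemma,

$$\varphi(x)=\lambda\varphi_t(x)+\sum_j\big(\mu_jx_j+\mu_j'(1-x_j)\big)+\gamma$$

for some $t$ in the interval and nonnegative multipliers, where the sum runs over all $n$ indices. Let $\alpha_0=-\bar\varphi(e^0)$. By (1), each $z\in Z$ has $\varphi(z)>\varphi(x^*)=\varphi(x^0)-\alpha_0/20$. Averaging gives $\alpha_0>0$ and $\varphi(z)<\varphi(x^0)+\alpha_0/4$. Thus $\varphi(z+e^0)<\varphi(x^*)$, and (1) yields

$$0>\varphi(z+e^0)=-\lambda\nu+\mu_0+\gamma+\sum_{j\ne0}\big(\mu_jz_j+\mu_j'(1-z_j)\big).$$

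Hence $\lambda>0$, and we scale so that $\lambda=1$. Every coordinate other than $0$ takes both values on $Z$. So $\gamma$, all $\mu_j$, and all $\mu_j'$ with $j\ne0$ are less than $\nu$.

Choose an integer $X\in[R_1,R_2]$ with $|15X-t|\le7.5$. Let $i=0$ if $15X\le t$, and $i=1$ otherwise. If a subset had sum $X$, let $z$ select that subset together with $0$, $s_i$ and $h_i'$. Then $\varphi_t(z)=\tau_i-15X-\nu\in[0.5-\nu,\,8.5-\nu]$. This gives $0\le\varphi(z)\le9<\varphi(x^*)$, contradicting (1). So $X$ is not a subset sum. $\square$

## 5 Separation when $S=\mathbb Z^n_+$

In the instances below, every violated cut has a small positive coefficient on one special variable. After division by this coefficient, each of the other coefficients is an integer minus a small number. We call the integer a *weight* and the small number a *profit*. Condition (1) then becomes a statement about unbounded knapsack problems with these weights and profits. We first describe such statements abstractly.

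### 5.1 Knapsack systems

Consider finitely many *heavy* symbols, finitely many *light* symbols, and one further symbol $u$. A *form* is an integer linear combination of symbols. We write $f\ge g$ if $u$ and all heavy symbols have nonnegative coefficients in $f-g$. Light symbols are ignored in this comparison.

**Definition 5.1.** A *partial system* consists of symbols, a list of forms $v\ge u$ called *items*, and a list of forms called *targets*. A *knapsack system* has, in addition, a form $c\ge u+\sum_{\xi\text{ heavy}}\xi$.

A *valuation* is a pair of linear maps on forms, an integer *weight* $w$ and a real *profit* $p$. We require $w(u)=1$, $w=0$ on light symbols, and $w\ge0$ on heavy symbols. Thus $f\ge g$ implies $w(f)\ge w(g)$, and all items have positive weight.

A *residual* of a target $t$ is a form $t-\sum_vz_vv$, where $v$ ranges over the items and $z_v\in\mathbb Z_+$. It is *feasible* if its weight is nonnegative.

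**Definition 5.2.** A valuation of a partial system is *safe* if every feasible residual has positive profit. For a knapsack system, we also require $p(c)<0$. A valuation is *regular* if $p$ is rational, $p(u)=0$, $p\ge0$ on items and light symbols, and $w\ge1$ on heavy symbols.

Once the weights are fixed, there are only finitely many feasible residuals. We will repeatedly fix the weights and let the profits depend on a small rational $\varepsilon>0$. In such arguments, the constants in $O(\cdot)$ may depend on everything except $\varepsilon$.

**Lemma 5.3** (Embedding lemma). *Given a knapsack system with at least one heavy symbol, one can construct in polynomial time a packing polytope $P\subseteq\mathbb R^n_+$ and a point $x^*\in P$ such that the following hold for $S=\mathbb Z^n_+$.*

1. *If $x^*$ violates an $S$-CG cut $\alpha x\le\delta$, then there is a safe valuation with $\alpha x^*<(1+1/w(c))\,\delta$.*
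2. *If there is a regular safe valuation, then $x^*\notin P_S$.*

**Proof.** Add two light symbols $\nu$ and $\omega$, and put $r=u+\nu$. Let $t_1,\dots,t_q$ consist of the original targets and the forms $\xi+r$ for all heavy $\xi$. Let $C$ be ten times the largest absolute coefficient in the items, the forms $t_i-r$, and $u$. Define

$$H=Cc+\omega,\qquad a=6q+1,\qquad f_0=aH+r,$$

$$h_i=(2q+i)H,\qquad s_i=h_i-t_i+r\qquad(i=1,\dots,q).$$

The items, the $h_i$ and the $s_i$ are the *primary* forms. Let $m$ be their number. The *partner* of a primary form $f$ is $f'=aH-f$. The polytope has one variable for $u$, one for each primary form, and one for each partner. We call these forms *columns*. By the choice of $C$ and $c$, every column satisfies $f\ge u$. Note that

$$f_0-s_i-h_i'=t_i. \tag{5}$$

Let $\Gamma$ be the maximum of $a+1$, $m$, and the $\ell_1$-norms of the coefficient vectors of $f_0$ and the columns. Put $K=100\Gamma^3$.

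There is one row for each symbol other than $u$. For a vector $\lambda$ indexed by the rows, let $\Lambda$ be the sum of its entries on the light symbols. Define a linear map $\operatorname{val}$ on forms by

$$\operatorname{val}(\xi)=\lambda_\xi,\qquad\operatorname{val}(y)=-\lambda_y,\qquad\operatorname{val}(\omega)=-\Lambda,\qquad\operatorname{val}(u)=K\Lambda,$$

for heavy $\xi$ and light $y\ne\omega$. Define $A$ and $b$ by the identities $(\lambda A)_f=\operatorname{val}(f)$ and $\lambda b=\operatorname{val}(f_0)$. Their entries are nonnegative in heavy rows and at least $K-\Gamma>0$ in light rows. So $P=\{x\ge0:Ax\le b\}$ is a packing polytope. Let

$$x^0=\frac1m\sum_{f\text{ primary}}(e^f+e^{f'}),\qquad x^*=x^0+\frac aK\,e^u.$$

For every $\lambda\ge0$, we have $\lambda\big(b-A(e^f+e^{f'})\big)=\operatorname{val}(r)\ge0$, and

$$\lambda Ax^*=aC\operatorname{val}(c),\qquad\lambda(b-Ax^*)=(K-a)\Lambda-\lambda_\nu\ge0. \tag{6}$$

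Hence $x^*$ and all points $e^f+e^{f'}$ lie in $P$. For $z\in S$, write $R(z)=f_0-\sum_fz_ff$.

*Proof of 1.* Let the cut be derived from $\alpha x\le\beta$. By Farkas' lemma,

$$\varphi(x):=\beta-\alpha x=\lambda(b-Ax)+\mu x+\mu_0,\qquad\lambda,\mu,\mu_0\ge0.$$

If $\alpha_u\le0$, then $\varphi(x^*)\ge\varphi(x^0)\ge\varphi(e^f+e^{f'})\ge0$ for some primary $f$, contradicting (1). So we may scale $\varphi$ and the cut to have $\alpha_u=K\Lambda-\mu_u=1$. Adding multiples of $e^u$ to a point of $S$ shows that

$$z\in S,\ \varphi(z)\ge0\quad\Longrightarrow\quad\varphi(z)-\lfloor\varphi(z)\rfloor>\varphi(x^*). \tag{7}$$

Taking $z=0$ gives $\varphi(x^*)<1$. By (6), it follows that $\Lambda\le2/K$ and

$$1>\varphi(x^*)\ge1+\mu_u-\Gamma\Lambda+\mu x^*+\mu_0.$$

As $x^*_f\ge1/\Gamma$ for every column other than $u$, the numbers $\Lambda$, $1-\varphi(x^*)$, $\mu_0$ and all $\mu_f$ are at most $\kappa:=2\Gamma^2/K=1/(50\Gamma)$.

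Let $\xi$ be heavy, say $t_i=\xi+r$. By (5),

$$\varphi(e^{s_i}+e^{h_i'})=\lambda_\xi+1+\mu_u-\lambda_\nu+\mu_{s_i}+\mu_{h_i'}+\mu_0\ge0.$$

By (7), this number is within $\kappa$ of an integer. So $\lambda_\xi$ is within $6\kappa$ of a nonnegative integer, which we take as $w(\xi)$. This determines $w$. We set $p=w-\operatorname{val}$, so that $|p|\le6\kappa$ on every symbol. Then

$$\varphi(z)=W(z)-\rho(z),\quad\text{where}\quad W(z)=w(R(z)),\quad\rho(z)=p(R(z))-\mu z-\mu_0.$$

**Claim.** *Let $z\in S$. If $W(z)\ge0$, then $\rho(z)>0$. If $W(z)\ge1$, then also $\rho(z)<1-\varphi(x^*)$.*

*Proof of Claim.* We use induction on $\|z\|_1$. We have $|\rho(0)|\le7\Gamma\kappa<1/4$, and adding one column changes $\rho$ by at most $7\Gamma\kappa$. If $z\ne0$ and $W(z)\ge0$, removing one column gives a point with $W\ge1$, where $0<\rho<\kappa$ by induction. In either case, $|\rho(z)|<1/2<\varphi(x^*)$.

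If $\rho(z)\le0$, then $\varphi(z)$ is nonnegative with fractional part $-\rho(z)$, contradicting (7). So $\rho(z)>0$. If $W(z)\ge1$, then $\varphi(z)$ is nonnegative with fractional part $1-\rho(z)$, and (7) gives the second assertion. $\square$

By (5), every feasible residual equals some $R(z)$ with $W(z)\ge0$. Its profit is at least $\rho(z)>0$.

Now put $E=aCw(c)=W(0)-1$. The Claim for $z=0$ gives $E+\varphi(x^*)<\beta<E+1$. Hence, by (6),

$$E<\alpha x^*\le\lambda Ax^*=E-aCp(c).$$

So $p(c)<0$, and the valuation is safe. Finally, $Ee^u\in S$ shows that $\delta\ge E\ge w(c)$, while $\alpha x^*<E+1$. This proves 1.

*Proof of 2.* Multiply all profits by $\varepsilon^2$, and set $p(\nu)=\varepsilon$ and $p(\omega)=1/K$. Let $\lambda_\xi=w(\xi)-p(\xi)$ for heavy $\xi$, let $\lambda_y=p(y)$ for light $y\ne\omega$, and choose $\lambda_\omega$ so that $\Lambda=1/K$. By regularity, $\operatorname{val}=w-p$, and $\lambda\ge0$ for small $\varepsilon$. The function $\varphi(x)=\lambda(b-Ax)$ satisfies

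$$\varphi(z)=W(z)-p(R(z)),\qquad\varphi(x^*)=1-a/K-\varepsilon,$$

where again $W(z)=w(R(z))$. We show that

$$W(z)\ge0\quad\Longrightarrow\quad0<p(R(z))<a/K+\varepsilon. \tag{8}$$

Each column was defined as $\ell H+g$ with $|w(g)|\le w(H)/10$. Its *level* $\ell$ is $0$, $2q+i$, $4q+1-i$ or $a$. Since $w(f_0)=aw(H)+1$ and $w(H)\ge10$, a point with $W(z)\ge0$ uses at most two columns of positive level, and its total level $\ell(z)$ is at most $a$. Moreover,

$$p(R(z))=(a-\ell(z))/K+O(\varepsilon).$$

This gives (8) when $0<\ell(z)<a$. When $\ell(z)=0$, it gives the lower bound, and the upper bound follows from $p(R(z))\le p(f_0)=a/K+\varepsilon+aCp(c)$.

Let $\ell(z)=a$. The columns of positive level are then either the partner of one item $v$, or one of $h_i,s_i$ together with one of $h_i',s_i'$. So $R(z)$ arises by subtracting items and copies of $u$ from one of

$$t_i,\qquad r,\qquad2r-t_i,\qquad v+r.$$

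If this form is an original target, then $p(R(z))$ is positive by safety, and it is $O(\varepsilon^2)$. Otherwise $p(R(z))$ equals $\varepsilon$ or $2\varepsilon$, up to $O(\varepsilon^2)$. This proves (8).

By (8), $\varphi(z)>\varphi(x^*)$ if $W(z)\ge1$, and $\varphi(z)<0$ if $W(z)=0$. If $W(z)<0$, choose a minimal $z'\le z$ in $S$ with $W(z')<0$, and a column $f$ used by $z'$. Applying (8) to $z'-e^f$ gives

$$\varphi(z)\le\varphi(z')<-1+p(f)\le-1+a/K+O(\varepsilon)<0.$$

So $\varphi$ separates $x^*$. $\square$

### 5.2 Forcing repeated squaring

Given a valuation, write $f\prec0$ if $w(f)=0$ and $p(f)<0$. This property is preserved by sums and positive multiples. For an integer $N$, let $N_k=N^{2^k}$. A *relation of stage $k$* is a form

$$f=\pm(N_k\theta-\theta'),\qquad\theta,\theta'\ge0.$$

It is specified by its sign, $k$, $\theta$ and $\theta'$, so the number $N_k$ is not written out. The relation *holds* if $f\prec0$.

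The next lemma enforces such relations using only coefficients of polynomial size. The idea is that if exactly $N_k$ copies of an item fill a target, then a perturbation of the item is multiplied by $N_k$ in the residual. A fixed number of relations of stage $k-1$ will provide this mechanism for all relations of stage $k$ at once.

**Lemma 5.4** (Squaring lemma). *Consider a partial system with $m$ relations of stages at most $d$, where $d\ge1$ and $N\ge3m+100$. In time polynomial in $d$ and the size of the data, one can add symbols, items and targets to obtain a knapsack system with the following properties.*

1. *In every safe valuation of the knapsack system, all $m$ relations hold and $w(c)\ge N_d$.*
2. *Every regular safe valuation of the partial system in which all $m$ relations hold extends to a regular safe valuation of the knapsack system.*

**Proof.** We call the given symbols, items, targets and relations *original*. Let $c_d$ be a new heavy symbol plus a positive multiple of the sum of $u$ and all original heavy symbols. Choose the multiple so that $c_d\ge g$ whenever $g$ is an original target, or is $\theta$ or $\theta'$ in an original relation.

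For $k=d,\dots,1$, introduce 24 forms

$$I_{k,j},\ I'_{k,j},\ J_{k,j}\quad(j=0,1,2),\qquad c_{k-1,1},\dots,c_{k-1,15}.$$

Each is a new heavy symbol, except that $I_{k,0}$ is a new heavy symbol plus $2c_k$. Let $c_{k-1}$ be the sum of these 24 forms, $c_k$, and one more new heavy symbol. Write $c_{k-1,0}=c_{k-1}$ and $c_{k-1,16}=c_k$. Add the following 22 *internal* relations of stage $k-1$:

$$I'_{k,j}-N_{k-1}I_{k,j},\qquad J_{k,j}-N_{k-1}I'_{k,j},\qquad N_{k-1}c_{k-1,i+1}-c_{k-1,i}, \tag{9}$$

for $j=0,1,2$ and $i=0,\dots,15$. Set $c=c_0$. In every relation of stage $k$, we have $0\le\theta,\theta'\le c_k$.

For each $k=0,\dots,d$, introduce a light symbol $y_k$ and the *guard targets*

$$y_k+c_k\pm g, \tag{10}$$

where $g$ ranges over $u$ and the forms $\theta,\theta'$ in the relations of stage $k$. With each relation $f$ of stage $k$, original or internal, associate three *tests*:

$$-f,\qquad f-u-3N_ky_k,\qquad-f-u-3N_ky_k. \tag{11}$$

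Number the tests of stage $k$ by $s=1,2,\dots$. There are fewer than $N$ of them. Write test $s$ as $N_kg_s+g_s'$, where $g_s$ is $\pm\theta$ or $\pm\theta-3y_k$, and $g_s'$ is $\mp\theta'$ or $\mp\theta'-u$.

Each test of stage $0$ is added as a target. For $k\ge1$ and each test $s$ of stage $k$, add the item and target

$$V_{k,s}=\sum_{j=0}^2s^jI_{k,j}-g_s,\qquad T_{k,s}=\sum_{j=0}^2s^jJ_{k,j}+g_s'.$$

We have $V_{k,s}\ge c_k\ge u$, as required of an item. No $N_k$ with $k\ge1$ occurs in these forms, and the construction takes polynomial time. The key identity is

$$T_{k,s}-N_kV_{k,s}=\sum_{j=0}^2s^j(J_{k,j}-N_kI_{k,j})+(N_kg_s+g_s'). \tag{12}$$

*Proof of 1.* Fix a safe valuation. We prove by induction on $k$ that

$$p(c_k)<0,\qquad\text{and, if }k\ge1,\quad J_{k,j}-N_kI_{k,j}\prec0\quad(j=0,1,2), \tag{13}$$

and that all relations of stage $k$ hold. For $k=0$, (13) is part of safety.

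Assume (13) for $k$. The guards (10) have nonnegative weight, hence positive profit. So $|p(g)|<p(y_k)+p(c_k)<p(y_k)$ for each $g$ in (10).

Every test of stage $k$ with nonnegative weight has positive profit. This is immediate for $k=0$, and follows from (12), (13) and safety for $k\ge1$. But the last two tests in (11) have profit less than $(N_k+2-3N_k)p(y_k)<0$. Their weights $\pm w(f)-1$ are therefore negative, and so the integer $w(f)$ is zero. The first test now gives $p(f)<0$. Thus all relations of stage $k$ hold.

For $k<d$, combining the internal relations of stage $k$ gives $J_{k+1,j}-N_k^2I_{k+1,j}\prec0$ and $N_k^{16}c_{k+1}-c_k\prec0$. This proves (13) for $k+1$. It also shows that $w(c_k)=N_k^{16}w(c_{k+1})$, and hence $w(c)\ge N_d$.

*Proof of 2.* Keep the original weights and profits. Each form $I_{k,j}$, $I'_{k,j}$, $J_{k,j}$, $c_{k,i}$ was introduced with its own new heavy symbol. So we may prescribe their values freely, provided that the new symbols receive positive weights.

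Give the new symbol in $c_d$ weight one. For $k=d,\dots,1$, write $M=N_k$ and $Z=w(c_k)$, and set $w(I_{k,j})=M^{6-2j}Z$. Choose the remaining weights so that the relations (9) have weight zero. Then $w(J_{k,j})=M^{7-2j}Z$ and $w(c_{k-1})=M^8Z$. The new symbols have positive weight because $M^6>2$ and $M^8=N_{k-1}^{16}>25N_{k-1}^{15}$.

For $1\le k\le d+1$, let $\sigma_k=\varepsilon^{-2(d+1-k)}$. Set

$$p(I_{k,j})=\sigma_kw(I_{k,j}),\qquad p(y_k)=\sigma_{k+1}/\varepsilon,\qquad p(c_0)=-1.$$

Choose the remaining profits so that each internal relation of stage $k$ has profit $-\varepsilon^{d-k}$. These choices have the following consequences for small $\varepsilon$.

- The form $c_k$ and all forms $g$ in (10) have profit $O(\sigma_{k+1})$.
- Each item $V_{k,s}$ has positive profit of order $\sigma_k$, and weight greater than $N_k^6w(c_k)$. In particular, the valuation is regular.
- Each test $-f$ of stage $k$ has weight zero and profit at least a positive constant times $\varepsilon^{d-k}$. The other tests have weight $-1$.

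We check safety for each kind of target. The last observation settles the tests of stage $0$. An original target has weight at most $w(c_d)$, so its feasible residuals use only original items.

A guard of stage $k$ has weight at most $2w(c_k)$. Its feasible residuals use only original items and items of stages greater than $k$. Their profit is therefore $p(y_k)+O(\sigma_{k+1})>0$.

Finally, consider $T_{k,s}$, again with $M=N_k$ and $Z=w(c_k)$. The square of every test number is less than $M$, so

$$w(T_{k,s})<(M+1)M^6Z<w(c_{k-1}).$$

A feasible residual thus uses no item $V_{k',i}$ with $k'<k$. If it uses $z_i$ copies of $V_{k,i}$, then $\sum_iz_i\le M$. Put

$$\Delta_j=Ms^j-\sum_iz_i\,i^j\quad(j=0,1,2),\qquad\Delta=M^4\Delta_0+M^2\Delta_1+\Delta_2.$$

The residual has weight at most $\Delta M^2Z+(M+2)Z$, so $\Delta\ge0$. Its profit is $\sigma_k\Delta M^2Z+O(\varepsilon\sigma_k)$, which is positive if $\Delta\ge1$.

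Suppose that $\Delta=0$. Since $|\Delta_1|,|\Delta_2|<M^2$, all three $\Delta_j$ vanish. Then $\sum_iz_i(i-s)^2=0$, so $z_s=M$ and all other $z_i$ are zero. By (12), feasibility forces test $s$ to be of the form $-f$ and leaves no room for further items. The sum over $j$ in (12) has profit $O(\varepsilon^{d-k+1})$, so the residual has positive profit. $\square$

### 5.3 Encoding satisfiability

In *Succinct 3SAT*, the input is a Boolean circuit describing a 3-CNF formula with $2^\ell$ clauses and $2^\ell$ variables. Given the $\ell$-bit index of a clause, the circuit outputs the indices and signs of its three literals. Deciding whether the formula is satisfiable is NEXP-complete [14, Section 20.1].

**Lemma 5.5.** *Given an instance of Succinct 3SAT, one can construct in polynomial time a partial system, relations, and parameters $d,N$ as in Lemma 5.4 with the following properties. If all relations hold in some safe valuation, then the formula is satisfiable. If the formula is satisfiable, then all relations hold in some regular safe valuation.*

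**Proof.** Let $d=\ell+1$. We choose $N$ below. An integer $0\le X<N_\ell$ has $2^\ell$ digits in base $N$. It encodes the assignment in which variable $i$ is true when digit $i$ is odd.

We first construct two systems of equations $\mathcal E_0(X)$ and $\mathcal E_1(X)$ in the same nonnegative integer unknowns $z_1,z_2,\dots$. The system $\mathcal E_b(X)$ consists of

- (E1) the equation $z_1=X$;
- (E2) equations $\sum_ja_{ej}z_j=\beta_e^b$ with bounded integer data;
- (E3) equations $N_{k(e)}z_{j(e)}=z_{i(e)}$ with $k(e)\le\ell$;
- (E4) the equation $\sum_jz_j=N_d$.

For every $0\le X<N_\ell$, the system $\mathcal E_0(X)$ will be solvable, and $\mathcal E_1(X)$ will be solvable if and only if the assignment encoded by $X$ falsifies a clause.

Inequalities are available through slack unknowns. Multiplication by $N_k$ is available through (E3), and the constant $N_k$ is obtained by multiplying an unknown fixed to one. Use 0-1 unknowns for a clause index, and express the gates of the circuit by the usual linear inequalities. For each of the three literals, let $\pi_{\ell-1},\dots,\pi_0$ be the bits of its variable index. Starting from $Y_\ell=z_1$, impose for $k=\ell-1,\dots,0$

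$$Y_{k+1}=N_kY_k^++Y_k^-,\qquad Y_k^-\le N_k-1,$$

$$|Y_k-Y_k^+|\le N_\ell(1-\pi_k),\qquad|Y_k-Y_k^-|\le N_\ell\pi_k.$$

Then $Y_k$ consists of the upper or lower half of the digits of $Y_{k+1}$, according to $\pi_k$. So $Y_0$ is the digit belonging to the literal. One more equation extracts its parity, and further gates compute a bit $o$ that equals one exactly when the clause is false. In $\mathcal E_b(X)$, we require $o\ge b$.

For each clause index, these constraints determine all unknowns, with values at most $3N_\ell$. The numbers of unknowns and equations are polynomial and independent of $N$. Let $N$ be $100$ plus three times their total number. Then (E4) can be met by one last slack unknown, since $N_d=N_\ell^2$.

We now aggregate the equations, as in the usual reductions to subset sum. Take a light symbol $y$ and heavy symbols $\xi,J,\Xi_0,\Xi_1$. Take also a heavy symbol $D_e$ for each equation of type (E2) or (E3), and a heavy symbol $D_e'$ for each equation of type (E3). Put

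$$U=u+y,\qquad D=\xi+\big(1+\max_{e,j}|a_{ej}|\big)\Big(U+\sum_eD_e+\sum_eD_e'\Big).$$

There is one item $V_j$ for each unknown, defined by the identity

$$\sum_jz_jV_j=\Big(\sum_jz_j\Big)D+z_1U+\sum_{e\in(\mathrm{E2})}\Big(\sum_ja_{ej}z_j\Big)D_e+\sum_{e\in(\mathrm{E3})}\big(z_{j(e)}D_e'-z_{i(e)}D_e\big).$$

By the choice of $D$, we have $V_j\ge u$. The two targets are

$$F_b=J+\Xi_b+\sum_{e\in(\mathrm{E2})}\beta_e^bD_e\qquad(b=0,1).$$

The relations are

$$J-N_dD,\qquad N_{k(e)}D_e-D_e'\quad(e\in(\mathrm{E3})),\qquad(\Xi_0+\Xi_1+U)-N_\ell U. \tag{14}$$

There are no more relations than equations, so $N$ is large enough for Lemma 5.4. If $z$ solves $\mathcal E_b(X)$, then

$$F_b-\sum_jz_jV_j=(J-N_dD)+\sum_{e\in(\mathrm{E3})}z_{j(e)}\big(N_{k(e)}D_e-D_e'\big)+(\Xi_b-XU). \tag{15}$$

Suppose that the relations (14) hold in a safe valuation. Put $X_b=w(\Xi_b)$ and $\eta_b=p(\Xi_b-X_bU)$. The last relation gives

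$$X_0+X_1=N_\ell-1,\qquad\eta_0+\eta_1<0.$$

If $\mathcal E_b(X_b)$ is solvable, then (15) is a residual of weight zero, and safety implies $\eta_b>0$. This applies to $b=0$, so $\eta_1<0$. Hence $\mathcal E_1(X_1)$ is unsolvable, and $X_1$ encodes a satisfying assignment.

Conversely, let $X_1$ encode a satisfying assignment using only the digits $1$ and $2$, and let $X_0=N_\ell-1-X_1$. Both are positive. Number the equations of types (E2) and (E3) by $e=1,\dots,E$. For a large integer $B$, set

$$w(\Xi_b)=X_b,\quad w(D_e)=B^e,\quad w(D_e')=N_{k(e)}B^e,\quad w(D)=B^{E+1},\quad w(J)=N_dB^{E+1}.$$

For large $B$, we have $w(\xi)\ge1$, $w(V_j)\ge B^{E+1}/2$ and $w(F_b)\le2N_dB^{E+1}$. So every feasible residual has $\sum_jz_j\le4N_d$. Its weight is a polynomial in $B$ whose coefficients are the differences between the two sides of the equations of $\mathcal E_b(X_b)$. These coefficients are bounded independently of $B$. We can therefore fix $B$ so large that a residual has weight zero only if $z$ solves $\mathcal E_b(X_b)$, which forces $b=0$.

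Set $p(u)=0$, $p(y)=1$, $p(D)=w(D)$, $p(D_e)=w(D_e)$, and

$$p(D_e')=w(D_e')+\varepsilon^2,\quad p(J)=w(J)-\varepsilon^2,\quad p(\Xi_0)=X_0+\varepsilon,\quad p(\Xi_1)=X_1-2\varepsilon.$$

All relations (14) hold. The profit of each item and each feasible residual equals its weight plus $O(\varepsilon)$. A residual of weight zero has profit $\varepsilon+O(\varepsilon^2)$, by (15). So the valuation is regular and safe for small $\varepsilon$. $\square$

### 5.4 The main result

We can now combine the three constructions.

**Proof of Theorem 1.1.** Membership in NEXP is Corollary 3.4. Given an instance of Succinct 3SAT, apply Lemmas 5.5, 5.4 and 5.3 in turn. This produces a packing polytope $P$ and a point $x^*\in P$ in polynomial time.

If the formula is satisfiable, the partial system has a regular safe valuation in which the relations hold. It extends to a regular safe valuation of the knapsack system, and so $x^*\notin P_S$.

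If $x^*\notin P_S$, the knapsack system has a safe valuation, and the relations hold in it. Its restriction to the partial system is safe, because every residual there is also a residual of the knapsack system. So the formula is satisfiable. $\square$

**Proof of Theorem 1.2.** Part 1 follows from Theorem 3.3. For part 2, apply Lemma 5.4 with $N=100$ to the partial system whose only symbol is $u$ and which has no items, targets or relations. The resulting knapsack system has $O(d)$ symbols, items and targets, with coefficients bounded by $2^{O(d)}$. It has a regular safe valuation, and every safe valuation has $w(c)\ge N_d$.

Lemma 5.3 gives a packing polytope $P$ of the stated size and a point $x^*\in P\setminus P_S$. The coordinates of $x^*$ have a common denominator $Q\le2^{O(d)}$. Every $S$-CG cut $\alpha x\le\delta$ has $\delta\ge0$, as $0\in P\cap S$. So part 1 of that lemma shows that $x^*/(1+1/N_d)\in P_S$.

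Any description of $P_S$ contains an inequality $gx\le g_0$ violated by $x^*$. If its coefficients are integers, then

$$g_0+\frac1Q\le gx^*\le\Big(1+\frac1{N_d}\Big)g_0.$$

Hence $g_0\ge N_d/Q=100^{2^d}/Q$, which is at least $2^{2^d}$ for large $d$. $\square$

## 6 Concluding remarks

Together with Eisenbrand's theorem, our results determine the complexity of exact separation for the three standard domains of integer variables. It is NP-complete for $S=\mathbb Z^n$, $\Sigma_2^p$-complete for $S=\{0,1\}^n$, and NEXP-complete for $S=\mathbb Z^n_+$. They also show that doubly exponential constants, as in the polyhedrality proofs of [5, 6], cannot be avoided.

The violated cuts in Section 5 have doubly exponentially small relative violation. Theorem 1.1 therefore does not address the search for cuts with a prescribed violation, which is the relevant problem for heuristics. Our lower bounds for $\mathbb Z^n_+$ use packing polytopes, and we have not treated covering polyhedra.

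Finally, for data of size polynomial in $n$, Theorem 1.2 places the worst-case size of a facet of the $\mathbb Z^n_+$-CG closure between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. We do not know whether the logarithm in the exponent is needed.
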